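# On the Collapse of Iterated Lorenz Curves: The Sharp Exponent in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnold's multivariate Lorenz curve is a distribution function on the unit cube, so its construction can be iterated. Each step divides by the mixed moment $I_n$ of the current iterate. We ask how fast these denominators can decay when the starting law has continuous marginals. In every dimension $d\ge2$ we prove
$$\log(1/I_n)\le C_d\big(\rho_d^{\,n}\log(1/I_0)+1+\rho_d+\dots+\rho_d^{\,n}\big)$$
with an explicit number $\rho_d$ that cannot be lowered. It is the reciprocal of the golden section for $d=2$, and it equals one for $d=4$. Consequently, for $d\le3$ every orbit is relatively compact. For $d\ge5$ there are smooth, strictly positive densities whose denominators vanish doubly exponentially fast and whose iterates alternate between two opposite vertices of the cube. In all sufficiently high dimensions, densities with this collapse are dense in $L^1$. For $d=4$ the decay is at most exponential, and we do not decide whether it occurs at all.

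## 1 Introduction

Among the multivariate extensions of the *Lorenz curve*, reviewed in [5], the one of Arnold [1] has the convenient feature of being a distribution function (d.f.). The map that produces it can therefore be applied repeatedly. In one dimension, the convergence of this iteration was left open by Kämpke and Radermacher [4]. Ignatov and Yordanov [3] proved that the limit is always $x^\varphi$, where $\varphi=(1+\sqrt5)/2$.

The multivariate iteration was studied by Yordanov [6], which is the work closest to ours. It states convergence to $G(x)=\prod_i x_i^\varphi$ for positive densities that are totally positive or strictly reverse regular. A central point there is that the normalizing constants $I_n$ should stay away from zero. Appendix E of [6] shows that laws with atoms can have $I_n\to0$. Appendices D.2 and D.4 argue, through the *Fréchet–Hoeffding lower bound*, that continuous marginals exclude such a *collapse*.

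We ask a quantitative question. Suppose that the marginals are continuous, the dependence is arbitrary, and one denominator is small. Does the iteration repair this or amplify it, and at what rate? To our knowledge this has not been considered.

The answer depends on the dimension. In the worst case, a large value of $\log(1/I_n)$ is multiplied on average by the following factor at each step:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\rho_d$ | $1/\varphi$ | $\sqrt{2-\sqrt2}$ | $1$ | $\sqrt{3-\sqrt3}$ | $(\sqrt{13}-1)/2$ | $\sqrt2$ |

The cause is a delay. The iteration reweights a population by the ranks it had one step earlier. Two groups, each superior in about half of the coordinates, can then overtake each other in turn. From dimension five on, the overshoot can grow without bound, even when the density is smooth and positive.

The paper is organized as follows. *Section 2* defines the iteration and exhibits the delay. *Section 3* states the main theorem and proves the upper bound. *Section 4* constructs the orbits that attain the exponent. *Section 5* treats high dimensions, and *Section 6* records consequences for applications. The appendices contain two technical lemmas. No convergence result of [3] or [6] is used.

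## 2 Multivariate Lorenz curve iteration

We begin with the definition and two observations. Throughout, $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

**Definition 1.** Let $\mathcal F_d$ be the class of laws $F$ of non-negative random vectors $(X_1,\dots,X_d)$ with continuous marginal d.f.s $F_i$ and $E\prod_iX_i<\infty$. The *Lorenz curve* of $F$ is
$$\mathcal LF(x)=\frac{E\big[\prod_iX_i\,1_{\{X_i\le F_i^{-1}(x_i)\}}\big]}{E\prod_iX_i},\qquad x\in[0,1]^d. \tag{1}$$
We put $L_0=\mathcal LF$ and $L_{n+1}=\mathcal LL_n$, denote the marginals of $L_n$ by $L_i^n$, and set
$$I_n=\int x_1\cdots x_d\,dL_n(x),\qquad a_n=\log(1/I_n).$$

Since $F_i$ is continuous, the events $\{X_i\le F_i^{-1}(x_i)\}$ and $\{F_i(X_i)\le x_i\}$ agree almost surely. This gives the change-of-measure form used in [6]: for every Borel $g\ge0$,
$$\int g\,d\mathcal LF=\frac{E\big[g(F_1(X_1),\dots,F_d(X_d))\prod_iX_i\big]}{E\prod_iX_i}. \tag{2}$$
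In particular, $\mathcal LF$ is absolutely continuous with respect to the copula measure of $F$. So $\mathcal LF\in\mathcal F_d$, the iteration is well defined, and $0<I_n<1$.

**Claim 2.** *The orbit $\{L_n\}$ is relatively compact in $C([0,1]^d)$ if and only if $\inf_nI_n>0$.*

**Proof.** Sufficiency is shown as in [6]. By (2), the marginals of $L_{n+1}$ are Lipschitz with constant $1/I_n$. Hence so is $L_{n+1}$ for the $\ell^1$ norm, and the Arzelà–Ascoli theorem applies. Conversely, a uniform cluster point is a d.f. that gives no mass to the faces $\{x_i=0\}$. Its mixed moment is positive, and it is the limit of the corresponding $I_n$. ∎

The second observation returns all iterates to the original coordinates. Put $P_{-1}=F$ and $W_{-2}(x)=\prod_ix_i$. For $n\ge-1$, let $F_i^n$ be the marginal d.f.s of $P_n$, and define
$$W_n(x)=\prod_{i=1}^dF_i^n(x_i),\qquad dP_{n+1}=\frac{W_{n-1}\,dP_n}{\int W_{n-1}\,dP_n}. \tag{3}$$

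**Claim 3.** *For $n\ge0$, the vector $(F_i^{n-1}(x_i))_{i\le d}$ has law $L_n$ under $P_n$. Moreover, $L_i^n\circ F_i^{n-1}=F_i^n$ and $I_n=\int W_{n-1}\,dP_n$.*

**Proof.** The weights are almost surely positive, so every $P_n$ is equivalent to $F$. For $n=0$ the first assertion is (2). Suppose that it holds for $n$. The formula for $I_n$ is then immediate. The events $\{F_i^{n-1}(x_i)\le F_i^{n-1}(y)\}$ and $\{x_i\le y\}$ differ by a null set, which gives $L_i^n\circ F_i^{n-1}=F_i^n$. Applying (2) to $L_n$ yields the first assertion for $n+1$. ∎

Repeated reweighting by a function of the *current* ranks is studied in [2]. In (3), by contrast, $P_n$ is reweighted by the ranks under $P_{n-1}$.

## 3 Main result

Put $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor$. Let $t\in(0,q)$ be the smaller root of $(p-t)(q-t)=t$, and let $\rho=\rho_d=\sqrt t$. Explicitly,
$$\rho_d=\frac{\sqrt{2d+1}-1}{2}\quad(d\text{ even}),\qquad \rho_d=\sqrt{p-\sqrt p}\quad(d\text{ odd}). \tag{4}$$
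Thus $\rho_d<1$ for $d\le3$, $\rho_4=1$, and $\rho_d>1$ for $d\ge5$. We write $S_n=1+\rho+\dots+\rho^n$.

**Theorem 4.** *For every $d\ge2$ there are $c,C,h_0>0$ with the following properties.*

*(i) For every $F\in\mathcal F_d$ and every $n\ge0$,*
$$a_n\le C(\rho^na_0+S_n). \tag{5}$$

*(ii) For every $h\ge h_0$ there is a law on $(0,1)^d$ with a bounded, $C^\infty$, strictly positive density such that $|a_0-h|\le C$ and*
$$a_n\ge c\rho^nh-CS_n\qquad\text{for all }n\ge0. \tag{6}$$
*In particular, (i) fails if $\rho$ is replaced by a smaller positive number.*

*(iii) If $d\ge5$, the law in (ii) satisfies $I_n\le\exp(-c\rho^n)$, and*
$$L_{2n}\Rightarrow\delta_{(\mathbf 1_p,\mathbf 0_q)},\qquad L_{2n+1}\Rightarrow\delta_{(\mathbf 0_p,\mathbf 1_q)}. \tag{7}$$
*Here $\Rightarrow$ denotes weak convergence, and $\mathbf 0_k,\mathbf 1_k$ are strings of $k$ zeros or ones.*

**Proof.** We prove (i) here, and (ii) and (iii) in *Section 4*. Four preliminary points are needed.

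First, we fix notation. For $n\ge0$ put $Y_i^n=F_i^{n-1}(x_i)$, so that $W_{n-1}=\prod_iY_i^n$. By *Claim 3*, under $P_n$ the vector $Y^n$ has law $L_n$, and each $Y_i^{n+1}=L_i^n(Y_i^n)$ is uniform.

Second, we record which coordinates of $Y^n$ are small, and how small they are. Let $\tau=2^{-d}/(2d)$. By the pigeonhole principle there is a set $D_n\subset\{1,\dots,d\}$ such that the event
$$\Omega_n=\{Y_i^n<\tau\text{ for }i\in D_n,\ \ Y_i^n\ge\tau\text{ for }i\notin D_n\}$$
has $P_n(\Omega_n)\ge2^{-d}$. Since the marginals are continuous, we can choose $m_{n,i}\ge0$ with
$$P_n\big(\Omega_n\cap\{Y_i^n\le e^{-m_{n,i}}\}\big)=\tau. \tag{8}$$
For $i\notin D_n$ this forces $m_{n,i}\le\log(1/\tau)$. We put $m_n=\max_im_{n,i}$.

Third, we bound two consecutive denominators at once. Remove from $\Omega_n$ the $d$ events in (8) and the $d$ events $\{Y_i^{n+1}\le\tau/2\}$. What remains has $P_n$-probability at least $2^{-d}-\frac32d\tau=2^{-d-2}$. On it,
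$$W_{n-1}W_n\ge(\tau/2)^d\exp\Big(-\sum_im_{n,i}\Big).$$
Since $I_nI_{n+1}=\int W_{n-1}W_n\,dP_n$, we get
$$a_n+a_{n+1}\le\sum_{i\in D_n}m_{n,i}+C. \tag{9}$$

Fourth, there is a cost when a coordinate is small twice in a row. If $i\in D_{n+1}$, then on $\Omega_{n+1}$ we have
$$L_i^n(Y_i^n)=Y_i^{n+1}<\tau\le L_i^n(e^{-m_{n,i}}),$$
and so $Y_i^n<e^{-m_{n,i}}$. Hence $W_{n-1}\le\exp(-\sum_{i\in D_{n+1}}m_{n,i})$ on $\Omega_{n+1}$. Choose $j$ with $m_{n+1,j}=m_{n+1}$. Using (3), (8) and the uniformity of $Y_j^{n+1}$ under $P_n$, we find
$$\tau=P_{n+1}\big(\Omega_{n+1}\cap\{Y_j^{n+1}\le e^{-m_{n+1}}\}\big)\le\frac1{I_n}\exp\Big(-m_{n+1}-\sum_{i\in D_{n+1}}m_{n,i}\Big).$$
That is,
$$m_{n+1}+\sum_{i\in D_{n+1}}m_{n,i}\le a_n+C. \tag{10}$$

We now combine these estimates. Put $k_n=|D_n\setminus D_{n+1}|$. Add (10) at $n$ and at $n+1$, and apply (9). The result is
$$m_{n+1}+m_{n+2}\le k_nm_n+C,\qquad k_n+k_{n+1}\le d. \tag{11}$$
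The second inequality holds because $D_n\setminus D_{n+1}$ and $D_{n+1}\setminus D_{n+2}$ are disjoint.

Define $r_0=0$ and $r_n=k_n/(1+r_{n-1})$ for $n\ge1$. This is a version with variable coefficients of the recursion for the exponents in [3]. For $V_n=m_{n+1}+(1+r_{n-1})m_n$, (11) gives
$$V_{n+1}\le k_nm_n+r_nm_{n+1}+C=r_nV_n+C.$$
*Lemma 11* of *Appendix A* states that
$$r_l\cdots r_N\le C\rho^{N-l+1}\qquad\text{for all }1\le l\le N.$$
Therefore $m_n\le V_n\le C(\rho^nV_1+S_n)$ for $n\ge1$. Finally, (10) and (11) give $V_1\le C(a_0+1)$, and (9) gives $a_n\le dm_n+C$. This proves (5). ∎

## 4 Analysis of the extremal orbits

The proof above suggests that the worst case has $D_n$ alternating between two complementary sets of sizes $p$ and $q$. We now realize this pattern.

### 4.1 Two competing components

A *chain* is a finite or countable mixture of product laws with densities, carried by boxes $\prod_i(\xi_{j-1,i},\xi_{j,i})$ in the unit cube, where $\xi_{0,i}<\xi_{1,i}<\cdots$ for each $i$. A single product law with a density is a chain.

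**Lemma 5.** *Reweight a chain by $\prod_i\phi_i(x_i)$ and normalize, where the $\phi_i$ are bounded, non-decreasing and almost surely positive. The result is a chain on the same boxes. Each new marginal has a non-decreasing density with respect to the old one, and hence a d.f. that is no larger.*

**Proof.** The product form is preserved on every box. On the $j$-th box, the conditional mean of the weight given $x_i$ is $\phi_i(x_i)$ times the product of the means of the other factors over that box. These means are non-decreasing in $j$. ∎

**Definition 6.** A *splitting* of a law $F$ with a density on $(0,1)^d$ is a decomposition $F=F^A+F^B+F^R$ into non-negative measures with two properties:

- $F^A$ and $F^B$ are positive multiples of chains;
- $F^A$ lies entirely below $F^B$ in each of the first $p$ coordinates, and entirely above it in each of the last $q$.

Applying the weights (3) to each component gives a splitting of every $P_n$. We denote the three masses by $\alpha_n,\beta_n,\gamma_n$, and the first two components, normalized, by $P_n^A,P_n^B$. Put $z_n=\log(\beta_n/\alpha_n)$. A time $n\ge-1$ is *regular* if
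$$\gamma_n\le\min(\alpha_n,\beta_n)\qquad\text{and}\qquad(-1)^nz_n\ge0 .$$

Let $\kappa_n=p$ for even $n$ and $\kappa_n=q$ for odd $n$. For $n\ge0$ define
$$\Delta_n=z_{n+1}-z_n-\kappa_{n-1}z_{n-1}.$$

**Lemma 7.** *If $n$ is regular, then*
$$e^{-2d}\alpha_n^p\le\int W_n\,dP_{n+1}^A\le e^d\alpha_n^p,\qquad e^{-2d}\beta_n^q\le\int W_n\,dP_{n+1}^B\le e^d\beta_n^q, \tag{12}$$
*and $|\Delta_{n+1}|\le4d$. If $n-1,n,n+1$ are regular, then $\big|a_n-|z_n|\big|\le C$. If all large $n$ are regular and $|z_n|\to\infty$, then (7) holds.*

**Proof.** Regularity gives $\alpha_n+\beta_n\ge2/3$ and $\max(\alpha_n,\beta_n)\ge1/3$. Let $H_i^n$ be the marginal d.f.s of $P_n^A$. On the component $A$,
$$\alpha_nH_i^n\le F_i^n\le2\alpha_n\quad(i\le p),\qquad \tfrac23H_i^n\le\beta_n+\alpha_nH_i^n\le F_i^n\le1\quad(i>p).$$
By *Lemma 5* and Jensen's inequality,
$$\int\prod_iH_i^n\,dP_{n+1}^A\ge\exp\sum_i\int\log H_i^{n+1}\,dP_{n+1}^A=e^{-d}.$$
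This proves (12) for $A$, and $B$ is treated in the same way.

The two integrals in (12) equal $I_{n+1}\alpha_{n+2}/\alpha_{n+1}$ and $I_{n+1}\beta_{n+2}/\beta_{n+1}$. Hence $z_{n+2}-z_{n+1}$ differs by at most $3d$ from
$$q\log\beta_n-p\log\alpha_n=\kappa_nz_n+(q-p)\log\max(\alpha_n,\beta_n).$$
So $|\Delta_{n+1}|\le3d+\log3\le4d$.

For the remaining assertions let $n$ be even; the odd case is symmetric. We have $\alpha_{n\pm1}\ge1/3$ and $e^{-z_n}/3\le\alpha_n\le e^{-z_n}$. Then (12) at time $n-1$ gives $|a_n-z_n|\le C$.

Finally, suppose that $|z_n|\to\infty$. Along even $n$ we have $\beta_n\to1$. On the component $B$,
$$F_i^{n-1}\ge\alpha_{n-1}\to1\quad(i\le p),\qquad F_i^{n-1}\le1-\alpha_{n-1}\to0\quad(i>p).$$
*Claim 3* now yields (7). ∎

The recursion for $z_n$ has a fast mode in which one component wins permanently. We remove it by the classical Lyapunov–Perron device. Put
$$\theta_n=\kappa_n-t,\qquad\theta=q-t=\min_n\theta_n.$$
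Then $\theta_{n-1}\theta_n=t$ and $\theta_{n-1}(1+\theta_n)=\kappa_{n-1}$. Let $\hat\Delta_n$ be the point of $[-4d,4d]$ nearest to $\Delta_n$, and define
$$\Xi_m=-\sum_{n>m}\frac{\hat\Delta_n}{(1+\theta_{m+1})\cdots(1+\theta_n)},\qquad\text{so that }|\Xi_m|\le\frac{4d}\theta .$$
On the unit cube, every step of (3) is continuous in total variation. So $z_n$ and $\Xi_m$ depend continuously on the initial weights of the components.

**Lemma 8.** *Suppose that $z_{T+1}+\theta_Tz_T=\Xi_T$ for some $T\ge-1$. If $n\ge T$ and all times $m$ with $T\le m<n$ are regular, then*
$$|z_{m+1}+\theta_mz_m|\le4d/\theta\qquad\text{for }T\le m\le n. \tag{13}$$

**Proof.** The quantity $\ell_m=z_{m+1}+\theta_mz_m$ satisfies $\ell_m=(1+\theta_m)\ell_{m-1}+\Delta_m$. The sequence $\Xi_m$ satisfies the same recursion with $\hat\Delta_m$. By *Lemma 7*, $\hat\Delta_m=\Delta_m$ for $T<m\le n$. Hence $\ell_m=\Xi_m$ for $T\le m\le n$. ∎

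### 4.2 Proof of Theorem 4 (ii) and (iii)

**Step 1: The components.** For $j\ge1$ let $J_j=(1-2^{-j},1-2^{-j-1})$. Fix a law with a smooth density of compact support in $(0,1)$. Let $\psi_j$ be its increasing affine image on $J_j$, and let $\psi_j'$ be the translate of $\psi_j$ by $-1/2$. Take weights $\omega_j$ proportional to $2^{-dj}$ with sum one, and put
$$A'=\sum_j\omega_j\,(\psi_j')^{\otimes p}\otimes\psi_j^{\otimes q},\qquad B=\sum_j\omega_j\,\psi_j^{\otimes p}\otimes(\psi_j')^{\otimes q}.$$
Obtain $A$ from $A'$ by multiplying the first $p$ coordinates by a number $\lambda\in(0,1]$. Then $A$ and $B$ are chains, placed as in *Definition 6*. Their densities are bounded. They are smooth on $(0,1)^d$, because the boxes accumulate only at the boundary.

The ratio of the mixed moments of $B$ and $A$ is a constant times $\lambda^{-p}$. For $h\ge h_0$ we fix $\lambda$ so that the logarithm of this ratio is $h(1+1/\theta)$.

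Let $R_j$ be a law whose density is smooth on $\mathbb R^d$ and positive exactly on $(0,1-2^{-j-1})^d$. We take $F$ proportional to
$$A+e^{u-h/\theta}B+\sum_j\varepsilon_jR_j,$$
with the evident splitting. Then $z_{-1}=u-h/\theta$ and $z_0=u+h$.

**Step 2: The choice of $u$.** For any summable positive sequence $(\varepsilon_j)$, the function $u\mapsto\Xi_{-1}$ is continuous and bounded. So we can choose $u$ with
$$(1+\theta)u=\Xi_{-1}. \tag{14}$$
This is the hypothesis of *Lemma 8* for $T=-1$, and it implies $|u|\le C$.

Put $b_{-1}=1/\theta$ and $b_{m+1}=\theta_mb_m$. Then $b_0=1$ and $c\rho^m\le b_m\le C\rho^m$. If all times before $n$ are regular, iterating (13) gives
$$|z_m-(-1)^mhb_m|\le C_1S_{m+1}\qquad(-1\le m\le n+1), \tag{15}$$
where $C_1$ depends only on $d$.

Let $N\le\infty$ be the supremum of those $n$ for which $hb_m\ge2C_1S_{m+1}$ for all $-1\le m\le n$. We take $h_0$ so large that $N\ge1$, and that $N=\infty$ if $d\ge5$. If $d\le4$, then $N$ is finite. For $m\le N$, (15) implies
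$$\tfrac12hb_m\le(-1)^mz_m\le2hb_m. \tag{16}$$

**Step 3: The choice of the $\varepsilon_j$.** Let $\gamma_n^j$ be the mass of the part of $P_n$ that comes from $R_j$. *Lemma 12* of *Appendix B* provides numbers $\Gamma_j$, depending only on $d,h,j$, such that
$$\gamma_n^j\le\Gamma_j\varepsilon_j\min(\alpha_n,\beta_n) \tag{17}$$
whenever (14) holds, $n\le N$, and all times before $n$ are regular.

We choose $0<\varepsilon_j\le2^{-j}/\Gamma_j$ so small that the density of $\varepsilon_jR_j$ has $C^j$ norm at most $2^{-j}$. After that we choose $u$ by (14). The density of $F$ is bounded, smooth and strictly positive on $(0,1)^d$. By induction, (16) and (17) show that every time $n\le N$ is regular.

**Step 4: The denominators.** *Lemma 7* and (15) give $|a_n-hb_n|\le CS_n$ for $0\le n<N$. This proves $|a_0-h|\le C$, and it proves (6) for these $n$.

If $n\ge N$, then $hb_{N+1}<2C_1S_{N+2}$. Since $S_n/\rho^n$ increases with $n$, it follows that $h\rho^n\le CS_n$. So (6) holds for these $n$ as well, because $a_n\ge0$.

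If (i) held with $\rho'<\rho$, letting $h\to\infty$ in (6) would show that $(\rho/\rho')^n$ is bounded, which is false. Finally, for $d\ge5$ we have $S_n\le C\rho^n$. After enlarging $h_0$, part (iii) follows from (6), (16) and *Lemma 7*. ∎

### 4.3 Discussion

*Theorem 4* and *Claim 2* give three regimes.

**Corollary 9.** *Consider starting laws in $\mathcal F_d$.*

1. *If $d\in\{2,3\}$, then $I_n\ge c$ as soon as $\rho^n\log(1/I_0)\le1$. Every orbit is relatively compact, and all cluster points of all orbits have a common Lipschitz constant.*
2. *If $d=4$, then $I_n\ge I_0^{\,C}e^{-C(n+1)}$. There are orbits with arbitrarily small $I_0$ for which $I_n\le I_0^{\,c}$ for all $n\le c\log(1/I_0)$.*
3. *If $d\ge5$, the largest possible value of $\limsup_n(\log(1/I_n))^{1/n}$ is $\rho_d>1$.*

The argument for non-collapse in [6, Appendix D.4] uses only continuity of the marginals. By *Theorem 4(iii)*, that assumption does not suffice when $d\ge5$. We do not claim that our examples are totally positive or reverse regular, so they do not by themselves contradict the convergence theorem stated there.

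For $d=2$, the conclusion $\inf_nI_n>0$ already appears in [6, Appendix D.2], with a direct proof for countermonotone orbits. The passage to general laws there identifies the countermonotone coupling of the marginals of $L_n$ with the $n$-th iterate of a countermonotone law. These can differ. The latter satisfies $L_1^n(x)+L_2^n(1-x)=1$, while for an independent starting law both marginals lie strictly below the diagonal. *Theorem 4(i)* avoids this step and makes the eventual bound independent of $F$.

## 5 High-dimensional setting

The laws of *Section 4* start with a small denominator. In high dimensions this is unnecessary, since an arbitrarily small perturbation of any density can start a collapse.

**Theorem 10.** *There is $d_0$ such that the following holds for $d\ge d_0$. Among the probability densities on $(0,1)^d$, those satisfying $\liminf_n\rho^{-n}a_n>0$ and (7) are dense in $L^1$. Those with $\inf_nI_n=0$ form a dense $G_\delta$ set.*

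**Proof.** Each $I_n$ is continuous in $L^1$, so the second statement follows from the first. All lower bounds on $d$ below are absolute.

**Step 1: The perturbation.** It suffices to approximate a law $Z$ with a density carried by $(0,1-3\eta)^d$, where $0<\eta<1/6$. Divide $(1-3\eta,1)$ into consecutive intervals $K_1,K_2,K_3$ of length $\eta$. Let $O,A,B$ be the uniform laws on
$$K_1^d,\qquad K_1^p\times K_3^q,\qquad K_2^d,$$
respectively. Given $\varepsilon>0$, take $F$ proportional to
$$Z+\varepsilon\,(O+e^vA+e^{v+z}B).$$
This is a splitting whose remainder consists of $Z$ and $O$. Denote their masses in $P_n$ by $\zeta_n$ and $o_n$, and put $v_n=\log(\alpha_n/o_n)$. Thus $(v_{-1},z_{-1})=(v,z)$.

The components $O,A,B$ remain product laws, and $A$ and $O$ always share their first $p$ marginals. Since the weights are coordinatewise non-decreasing, the sequences $v_n$, $\beta_n/\gamma_n$ and $o_n/\zeta_n$ are non-decreasing.

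In this proof $H_i^n$ denotes the marginal d.f.s of the normalized component $O$. By *Lemma 5*, $\int H_i^{n-1}dH_i^n\ge1/2$. On $Z$ we have $F_i^{n-1}\le\zeta_{n-1}$, while on $O$ we have $F_i^{n-1}\ge\zeta_{n-1}+o_{n-1}H_i^{n-1}$. Hence
$$o_{n+1}/\zeta_{n+1}\ge(1+\varepsilon/2)\,o_n/\zeta_n\qquad(n\ge0).$$
So there is $n_0\ge1$, depending only on $\varepsilon$, such that $\zeta_n\le o_n/100$ for $n\ge n_0$.

**Step 2: The increments while $A$ and $B$ are small.** Let $n\ge0$, and suppose that $\alpha_m+\beta_m\le0.01$ for all $m<n$. For these $m$ we have $F_i^m\ge0.99$ on $K_2\cup K_3$, and $F_i^m\ge0.99H_i^m$ on $K_1$. In particular, $\int F_i^m\,dH_i^{m+1}\ge0.49$.

If also $n>n_0$, then $dH_i^n/dH_i^{n-1}\le1/0.49$ by (3). Since $H_i^{n-1}$ is uniform under $dH_i^{n-1}$, it follows that
$$\int F_i^{n-1}\,dH_i^n\le0.02+\int H_i^{n-1}\,dH_i^n\le0.02+1-\frac{0.49}2=0.775 .$$

The mean of $W_{n-1}$ over each of $O,A,B$ is a product of one-dimensional means. Using $\log(0.99/0.775)>0.24$ and $\log0.99>-0.011$, we obtain for large $d$
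$$v_{n+1}-v_n,\ \ z_{n+1}-z_n\in\begin{cases}[-d,d],&n\le n_0,\\ [d/10,d],&n>n_0.\end{cases} \tag{18}$$
The first range also holds for $n=-1$, because $K_1,K_2,K_3\subset(1/2,1)$.

**Step 3: The choice of $v$ and $z$.** Let $T$ be a large odd integer. For arbitrary $(v,z)$, replace each increment in (18) by the nearest point of its stated range. Summing the modified increments from $(v,z)$ gives sequences $\hat v_n,\hat z_n$. Consider the equations
$$\hat v_{T-1}=-d/20,\qquad \hat z_{T+1}+\theta\hat z_T=\Xi_T .$$
They have the form $(v,z)=\Psi(v,z)$ with $\Psi$ continuous and bounded. Brouwer's fixed point theorem gives a solution.

As $d\to\infty$ we have $\theta\sim\sqrt{d/2}$ and $|\Xi_T|\le4d/\theta=o(d)$. So for large $d$,
$$-\hat z_T=\frac{\hat z_{T+1}-\hat z_T-\Xi_T}{1+\theta}\in\Big[\frac{\sqrt d}{10},\,2\sqrt d\Big]. \tag{19}$$
If $T$ is large enough in terms of $n_0$, summing backwards shows that $\hat v_n\le-d/20$ and $\hat z_n\le0$ for $-1\le n\le T-1$.

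The inequalities $v_n\le-d/20$ and $z_n\le0$ imply $\alpha_n+\beta_n\le2e^{-d/20}\le0.01$. By induction and Step 2, no increment with $n\le T$ has been modified. Thus $(\hat v_n,\hat z_n)=(v_n,z_n)$ for $n\le T+1$, and the hypothesis of *Lemma 8* holds at $T$. Also $v,z\le0$, so $\|F-Z\|_1\le6\varepsilon$.

**Step 4: The collapse.** We have $v_T\ge d/20$. For large $d$, (19) gives
$$\gamma_T\le2e^{-d/20}\alpha_T\le e^{-2\sqrt d}\alpha_T\le\beta_T .$$
By the monotonicity in Step 1, $\gamma_n\le\beta_n$ and $\gamma_n\le2e^{-v_n}\alpha_n\le\alpha_n$ for all $n\ge T$.

Put $M=4d/(\theta(\theta-1))$. It tends to $8$ as $d\to\infty$, so $-z_T>M$ for large $d$. As long as the times from $T$ to $n$ are regular, (13) gives
$$(-1)^{n+1}z_{n+1}-M\ge\theta_n\big((-1)^nz_n-M\big).$$
By induction, every $n\ge T$ is regular and $\liminf_n\rho^{-n}|z_n|>0$. *Lemma 7* completes the proof. ∎

## 6 Applications

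Section 6 of [6] proposes the iteration as a regularizing transform, and $\|L_n-G\|_\infty$ as an index of concentration. For two or three variables with continuous marginals, *Corollary 9* gives a guarantee that needs no assumption on the dependence. After $O(\log(2+a_0))$ steps, the iterates satisfy a universal Lipschitz bound.

For five or more variables no such guarantee exists. Under (7), each value $L_i^n(x)$ with $0<x<1$ has both $0$ and $1$ as cluster points. Moreover, $L_n\to0$ on the open cube, so $\|L_n-G\|_\infty$ tends to its largest possible value, one. For $d\ge d_0$ this happens for densities arbitrarily close to that of the fixed point $G$. A small $L^1$ estimation error therefore gives no control of the iterates that is uniform in $n$.

## 7 Conclusion

For laws with continuous marginals, the worst-case behavior of the Lorenz denominators is governed by the exponent $\rho_d$ in (4). Collapse is impossible in dimensions two and three, and it can be doubly exponential from dimension five on. Two questions remain open here. In dimension four, we have not determined whether $\inf_nI_n$ can vanish. We also do not know the least dimension for which *Theorem 10* holds.

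## Appendix A

We prove the product estimate used in *Section 3*.

**Lemma 11.** *Let $k_n$, $n\ge1$, be non-negative integers with $k_n+k_{n+1}\le d$. Put $r_0=0$ and $r_n=k_n/(1+r_{n-1})$. Then $r_l\cdots r_N\le C\rho^{N-l+1}$ for $1\le l\le N$.*

**Proof.** We may assume that $r_l,\dots,r_N$ are positive. They are at most $d$. Convexity of $y\mapsto\log(1+e^y)$ gives, for $r,r^*>0$,
$$\log(1+r)\ge\log(1+r^*)+\frac{r^*}{1+r^*}\log\frac r{r^*}. \tag{20}$$

**Case 1: $d$ is even.** Here $\rho(1+\rho)=p$. Put $y_j=\log(r_j/\rho)$ and $w=\rho/(1+\rho)$. By (20),
$$y_j+wy_{j-1}\le\log(k_j/p)\qquad(l<j\le N).$$
Since $k_jk_{j+1}\le p^2$ and $k_j\le2p$, summation gives
$$(1+w)\sum_{j=l}^Ny_j\le y_l+wy_N+\log2\le C.$$

**Case 2: $d$ is odd.** Put $s=\sqrt p$, so that $q=s^2-1$ and $\rho^2=s(s-1)$. Call $j$ *high* if $k_j\ge p$, and *low* otherwise. Two high indices are never adjacent. Define
$$(k_j^*,r_j^*,w_j)=\begin{cases}\big(p,\ s,\ \frac s{s+1}\big),&j\text{ high},\\[2pt] \big(q,\ s-1,\ \frac{s-1}s\big),&j\text{ low}.\end{cases}$$
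Put $y_j=\log(r_j/r_j^*)$ and $\eta_j=k_j/k_j^*-1$. For $l<j\le N$, let $\chi_j=1$ if $j-1$ and $j$ are both low, and $\chi_j=0$ otherwise. Write $\chi=\sum_j\chi_j$.

We have $r_j^*(1+r_{j-1}^*)=k_j^*(1+1/s)^{-\chi_j}$. Hence (20) gives
$$y_j+w_{j-1}y_{j-1}\le\eta_j+\chi_j\log(1+1/s). \tag{21}$$
Also $r_{j-1}^*r_j^*=\rho^2(1-1/s)^{\chi_j}$, so
$$\sum_{j=l}^N\log(r_j^*/\rho)\le\tfrac12\chi\log(1-1/s)+C. \tag{22}$$

Define multipliers backwards by $\pi_{N+1}=1/2$ and $\pi_j=1-w_j\pi_{j+1}$. By induction they lie in $[1/2,\bar\pi]$, where $\bar\pi=(1+1/s)/2$. Multiply (21) by $\pi_j$ and sum. The left side becomes $\sum_{j=l}^Ny_j-\pi_ly_l-(1-\pi_N)y_N$. Since $y_l,y_N\le C$, we get
$$\sum_{j=l}^Ny_j\le\sum_{j=l+1}^N\pi_j\eta_j+\bar\pi\chi\log(1+1/s)+C. \tag{23}$$
For $0<x<1$,
$$(1+x)\log(1+x)\le x+x^2/2\le-\log(1-x).$$
With $x=1/s$, this shows that the terms containing $\chi$ in (22) and (23) have a non-positive sum. It remains to prove $\sum_j\pi_j\eta_j\le C$.

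Put $g_j=k_j-p$ for high $j$ with $l+1<j<N$, and $g_j=0$ for all other $j$. For these high indices, $\pi_j\eta_j\le\pi_jg_j/q$. The at most two other high indices in the sum contribute at most one each.

Let $\sigma_j=\frac s2(\pi_j-\frac12)$, which lies in $[0,1/4]$. For low $j$ we have $k_j\le q-\max(g_{j-1},g_{j+1})$, and so
$$q\,\pi_j\eta_j\le-\sigma_jg_{j+1}-(\pi_j-\sigma_j)g_{j-1}.$$
After summation, the coefficient of $g_j/q$ for a high $j$ with $l+1<j<N$ is
$$\pi_j-\pi_{j+1}-(\sigma_{j-1}-\sigma_{j+1}).$$
Write $\pi_{j+1}=\bar\pi-\delta$. Since $j$ is high and $j-1$ is low,
$$\pi_j=\frac12+\frac s{s+1}\,\delta,\qquad\pi_{j-1}=\bar\pi-\frac{s-1}{s+1}\,\delta .$$
Thus $\sigma_{j-1}-\sigma_{j+1}=\frac s{s+1}\delta=\pi_j-\frac12$. The coefficient equals $\frac12-\pi_{j+1}\le0$, as required. ∎

## Appendix B

We show that the components $R_j$, added in *Section 4.2* to make the density positive, do not disturb the oscillation. The notation is that of *Section 4.2*.

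**Lemma 12.** *There are finite numbers $\Gamma_j$, depending only on $d,h,j$, with the following property. For any summable positive sequence $(\varepsilon_j)$ and any solution $u$ of (14), inequality (17) holds whenever $-1\le n\le N$ and all times before $n$ are regular.*

**Proof.** Fix $j$. We call a bound *uniform* if it depends only on $d,h,j$. For $n=-1$ and $n=0$, a uniform bound (17) follows from the definition of $F$ and from $|u|\le C$.

For larger $n$ we estimate one step at a time. Let $m\le n-2$, so that all times up to $m$ are regular and satisfy (13) and (16). Let $\overline W_m$ be the supremum of $W_m$ on the support of $R_j$. By (12),
$$\frac{\gamma^j_{m+2}}{\alpha_{m+2}}\le\frac{e^{2d}\,\overline W_m}{\alpha_m^p}\cdot\frac{\gamma^j_{m+1}}{\alpha_{m+1}},\qquad\frac{\gamma^j_{m+2}}{\beta_{m+2}}\le\frac{e^{2d}\,\overline W_m}{\beta_m^q}\cdot\frac{\gamma^j_{m+1}}{\beta_{m+1}}. \tag{24}$$
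We have $\overline W_m\le1$ and $\alpha_m,\beta_m\ge e^{-2hb_m}/3$. So the factors in (24) are uniformly bounded up to any fixed time. This settles the case $N<\infty$.

Assume now that $N=\infty$, so that $t>1$. In Steps 1 and 2, all times mentioned are at most $n-2$, and hence regular. Let $\mu_m$ and $\mu_m'$ be the masses of the first $j$ boxes under $P_m^A$ and $P_m^B$. By *Lemma 5*, both are non-increasing in $m$. Their initial value is $\omega_1+\dots+\omega_j<1$.

**Step 1: $\mu_m$ tends to zero at a uniform rate.** Let $m$ be odd, so that $\alpha_m\ge1/3$. Let $\xi$ be the upper corner of the $j$-th box of $A$, and let $H$ be the last marginal d.f. of $P_m^A$. On the first $j$ boxes, $W_m\le W_m(\xi)$. On the later boxes,
$$W_m(x)\ge W_m(\xi)\,\frac{F_d^m(x_d)}{F_d^m(\xi_d)}\ge W_m(\xi)\Big(1+\frac{H(x_d)-\mu_m}3\Big).$$
Under $P_m^A$, the conditional mean of $H-\mu_m$ on the later boxes is $(1-\mu_m)/2$. By *Lemma 5*, it is no smaller under $P_{m+1}^A$. Hence the odds $(1-\mu)/\mu$ grow by a factor of at least $1+(1-\mu_{-1})/6$ between the times $m+1$ and $m+2$.

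**Step 2: From a uniform time on, $\alpha_m\mu_m\le\beta_m$.** For even $m$ this follows from $\alpha_m\le\beta_m$. Let $m$ be odd, and put $\nu_m=\max(\mu_m,\beta_m)$. On the first $j$ boxes of $A$ we have $W_m\le(2\alpha_m)^p(\mu_m+2\beta_m)^q$. So (12) gives
$$\mu_{m+2}\le C\nu_m^q .$$
On the other hand, (13) gives $|z_{m+2}-tz_m|\le C$, and hence $\beta_{m+2}\ge c\beta_m^t$.

Choose $t<t'<q'<q$. By Step 1 and (16), $\nu_m$ tends to zero at a uniform rate. So there is a uniform odd time $m_0$ from which on
$$\nu_m\le\tfrac12,\qquad\mu_{m+2}\le\nu_m^{q'},\qquad\beta_{m+2}\ge\beta_m^{t'} .$$
The ratio $Q_m=\log\nu_m/\log\beta_m\in(0,1]$ then satisfies
$$Q_{m+2}\ge\min\big(1,(q'/t')Q_m\big),\qquad Q_{m_0}\ge\frac{\log2}{2hb_{m_0}+\log3}.$$
Therefore $Q_m=1$, that is $\mu_m\le\beta_m$, from a uniform time on.

The same two steps apply to $B$, with even times, the first coordinate, and the exponent $p\ge q$. They give $\beta_m\mu'_m\le\alpha_m$ from a uniform time on.

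**Step 3: Conclusion.** On the support of $R_j$, no coordinate exceeds the right endpoint of $J_j$. From a uniform time on, we therefore have there
$$F_i^m\le\alpha_m+\gamma_m+\beta_m\mu_m'\le3\alpha_m\quad(i\le p),\qquad F_i^m\le\beta_m+\gamma_m+\alpha_m\mu_m\le3\beta_m\quad(i>p).$$
The two factors in (24) are then at most $C\beta_m^q$ and $C\alpha_m^p$.

By (16), $\beta_m\le e^{-hb_m/2}$ for odd $m$, and $\alpha_m\le e^{-hb_m/2}$ for even $m$. Since $b_m\to\infty$, the product of two consecutive factors in either inequality is at most one from a uniform time on. So the cumulative products in (24) are uniformly bounded, which proves (17). ∎
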